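\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks[1]

\title{\LARGE \bf Best Response Dynamics for Affine Monotone Variational Inequalities Can Branch in Dimension Four and Fail to Exist in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Kizilkale and Arcak showed that best response dynamics solve $C^1$ monotone variational inequalities on compact convex subsets of $\R^n$. For affine operators $F(x)=Ax+b$, we determine when this result extends to Hilbert space and when the trajectory is unique. For bounded monotone $A$, a solution exists for every closed bounded convex set, every $b$ and every initial state if and only if $A-A^*$ is compact. For bounded strongly monotone $A$, there is at most one solution for all such data if and only if $A$ is symmetric or the space has dimension at most three. Under strong monotonicity, both failures can occur from a relatively open set of initial states, and neither occurs on a polytope.
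\end{abstract}

\section{INTRODUCTION}

Lions and Stampacchia \cite{LS} formulated variational inequalities for a bilinear form, not necessarily symmetric, on a closed convex subset of a Hilbert space. Such inequalities now describe equilibria in mechanics, transportation and game theory \cite{FP}. A symmetric form leads to an optimization problem. This paper concerns the effect of asymmetry on one of the standard solution methods.

Projected dynamics follow the operator and correct the motion by a projection. For a Lipschitz monotone operator, they have exactly one trajectory from each feasible point, in any Hilbert space \cite{Brezis}. Best response dynamics \cite{GM,Matsui} instead move toward the minimizer of a linear cost, as the Frank--Wolfe method does. Their convergence was established for zero-sum games in \cite{HSo} and for monotone population games in \cite{HSa}.

Chen, Kizilkale and Arcak \cite{CKA} passed from the simplex to an arbitrary compact convex subset of $\R^n$. For a $C^1$ monotone operator, they showed that trajectories exist and that the gap decays at least as fast as $e^{-t}$ along each of them. Hough \cite{Hough} has since proved convergence of the discrete iteration with vanishing, nonsummable steps, and Harks \cite{Harks} has obtained rates on polytopes.

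Two improvements of \cite{CKA} suggest themselves. The decay rate does not involve $n$, so one would expect the theorem to hold in Hilbert space. Under strong monotonicity, one would also expect the trajectory to be unique, as the equilibrium is. We show that both improvements fail for affine operators $F(x)=Ax+b$, and we identify the linear parts $A$ for which they hold.

Our first contribution is an existence criterion for bounded monotone $A$ (Theorem~\ref{thm:exist}). If $A-A^*$ is compact, existence and the decay estimate extend to all closed bounded convex sets. For every other such $A$, there are a set, a vector $b$ and an initial state for which the dynamics have no solution on any time interval.

Our second contribution is a uniqueness criterion for bounded strongly monotone $A$ (Theorems~\ref{thm:unique} and~\ref{thm:branch}). Solutions are unique if $A$ is symmetric, if the set is a polytope, or if the set has dimension at most three. In a space of dimension at least four, every nonsymmetric such $A$, however small its skew part, admits a vector $b$ and a four-dimensional compact convex set on which trajectories branch.

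Ties are a familiar source of multiple best response paths in general games \cite{Matsui,Hof}, while generic uniqueness holds in potential games \cite{SMK}. The closest counterexamples we know concern complementarity systems with a time-dependent input \cite{Man,BK} and contact problems with small friction \cite{Ballard}. Our examples are autonomous and apply to a prescribed operator. Peano's theorem is known to fail in infinite dimensions \cite{Yorke,Godunov}, and we borrow from those examples the device of releasing and forcing coordinates at times that accumulate at zero. Here the vector field cannot be chosen freely, so the effect must come from a convex set. Compactness and symmetry are the usual sufficient conditions for related evolution problems \cite{CV,Stewart}, and our sufficiency proofs for them are standard. What is new, to our knowledge, is their necessity and the exact dimension threshold.

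Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:set} constructs the set used in both counterexamples. Sections~\ref{sec:exist} and~\ref{sec:unique} treat existence and uniqueness. Section~\ref{sec:app} gives applications, and Section~\ref{sec:end} concludes.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Variational inequalities}

Throughout, $H$ is a real Hilbert space, possibly finite-dimensional. The set $K\subset H$ is nonempty, closed, bounded and convex, and $F(x)=Ax+b$ with $A$ bounded and linear.

\begin{defn}[Variational inequality]
A point $x\in K$ solves $VI(K,F)$ if $\ip{F(x)}{y-x}\ge0$ for all $y\in K$.
\end{defn}

\begin{defn}[Monotonicity]
The operator $A$ is monotone if $\ip{Az}{z}\ge0$ for all $z$. It is strongly monotone if $\ip{Az}{z}\ge c\|z\|^2$ for some $c>0$ and all $z$.
\end{defn}

In the strongly monotone case, $VI(K,F)$ has exactly one solution \cite{LS}. We call $\ip{\pi}{y}$ the cost of $y$ at $\pi$ and write
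\begin{gather*}
m(\pi)=\min_{y\in K}\ip{\pi}{y},\qquad
\beta(\pi)=\arg\min_{y\in K}\ip{\pi}{y},\\
V(x)=\ip{F(x)}{x}-m(F(x)).
\end{gather*}
The minimum is attained because $K$ is weakly compact. The gap $V$ is nonnegative on $K$ and vanishes exactly at the solutions.

\subsection{Best response dynamics}

\begin{defn}[Best response dynamics]
A solution from $x_0\in K$ is a locally absolutely continuous curve $x$ with $x(0)=x_0$ and
\begin{equation}
\dot x=y-x,\qquad y\in\beta(F(x))\quad\text{for a.e. }t.\label{eq:brd}
\end{equation}
\end{defn}

Solutions are Lipschitz and remain in $K$. We use four elementary facts.

\emph{(P1) Chain rule.} Let $\varphi$ be concave and locally Lipschitz, and let $u$ be a Lipschitz curve. Wherever $u$ and $\varphi\circ u$ are differentiable, $(\varphi\circ u)'=\ip{z}{u'}$ for every supergradient $z\in\partial\varphi(u)$. Indeed, $\varphi(u(\cdot))-\ip{z}{u(\cdot)}$ has a maximum there. Note that $\beta(\pi)\subset\partial m(\pi)$.

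\emph{(P2) Cumulative cost.} With $\theta=e^t-1$ and $P(\theta)=e^tF(x(t))$, the dynamics become
\begin{equation}
P'=Ay+b,\qquad y\in\beta(P)\quad\text{for a.e. }\theta.\label{eq:P}
\end{equation}
Conversely, a solution of \eqref{eq:P} with measurable $y$ and $P(0)=F(x_0)$ gives the solution $x=(x_0+\int_0^\theta y)/(1+\theta)$ of \eqref{eq:brd}. System \eqref{eq:P} is invariant under time shifts and under $P\mapsto\lambda P(\cdot/\lambda)$ for $\lambda>0$.

\emph{(P3) Restriction.} Let $L:\mathcal H\to H$ be a bounded linear map of Hilbert spaces that is bounded below, and let $K=x_c+LK_0$. The map $\xi\mapsto x_c+L\xi$ is a bijection from the solutions of \eqref{eq:brd} for $K_0$ and $F_0(\xi)=L^*F(x_c+L\xi)$ onto those for $K$ and $F$. The linear part of $F_0$ is $L^*AL$. Since $L^*$ is onto, any constant term of $F_0$ can be obtained by choosing $b$.

\emph{(P4) Near minimizers.} Let $K$ be the closed convex hull of a bounded set $\Sigma$. Call a point of $\Sigma$ a $\delta$-minimizer if its cost is at most $m(\pi)+\delta$. For every $\delta>0$, the set $\beta(\pi)$ lies in the closed convex hull of the $\delta$-minimizers. Indeed, a convex combination with cost at most $m(\pi)+\delta'$ gives weight at most $\delta'/\delta$ to the other points.

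\section{A ROTATING CONSTRAINT SET}\label{sec:set}

In the set constructed below, two coordinates act as a clock that selects a slice with index $s\approx\theta$. The slices shrink and turn infinitely often as $s\to0$. In a frame that follows them, the other coordinates approximately obey a damped oscillator whose potential is minimal on a sphere. In four dimensions, the sphere consists of two points, which give two trajectories. In infinite dimensions, we arrange that a trajectory can emerge neither from the sphere nor from its center.

\subsection{The operator and the set}

We treat two cases together.
\begin{itemize}
\item \emph{Finite case:} $E=\R$, $Q_\tau=I$ and $f=0$.
\item \emph{Infinite case:} $E$ is the real space $\ell^2$, indexed by $j\ge1$. The operator $Q_\tau$ projects onto the coordinates $j\ge-\tau$, and
\[
f_j(\tau)=j^{-4}\max\{\tau+j,0\},\qquad\tau\le0.
\]
\end{itemize}
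In both cases $f$ is bounded and Lipschitz, and $Q_\tau f(\tau)=f(\tau)$. Moreover, $\|f(\tau)\|=O(|\tau|^{-5/2})$ as $\tau\to-\infty$.

Let $\mathcal H=(E+iE)\oplus\C$, regarded as a real Hilbert space. Fix $\alpha=\sigma-i\kappa$ with $\sigma\ge0$ and $\kappa>0$.

\begin{defn}[Model operator]
A model operator is an operator $A=A_1\oplus A_0$ on $\mathcal H$ of the following form. In the finite case, $A_1$ is multiplication by $\alpha$. In the infinite case, $A_1$ acts on the $j$th complex coordinate by a real $2\times2$ matrix $\alpha_j$ with $\|\alpha_j-\alpha\|\le e^{-j}$. The block $A_0$ is real-linear and invertible, with
\begin{equation}
\im A_0^{-1}(1+i)>0.\label{eq:clock}
\end{equation}
\end{defn}

Thus $A_1$ commutes with $Q_\tau$, and $\|(A_1-\alpha)Q_\tau\|\le e^\tau$. Put
\[
b=(0,-1),\quad \bar x=(0,A_0^{-1}(1+i)),\quad \bar P=F(\bar x)=(0,i).
\]
Choose $\omega>3\sigma/\kappa$, which is possible because $\kappa>0$, and set
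\[
\nu=9+\omega^2,\qquad g=\frac{2\nu}{\kappa\omega-3\sigma},\qquad \epsilon=\frac1{8\|A\|}.
\]
Let $K$ be the closed convex hull of $\Sigma_0\cup\Sigma_1\cup\Sigma_2$, where:
\begin{itemize}
\item $\Sigma_0$ is the closed ball with center $\bar x$ and radius $\frac12\ip{\bar P}{\bar x}$, which is positive by \eqref{eq:clock};
\item $\Sigma_1=\{(z,-\epsilon):\|z\|\le\epsilon\}$;
\item $\Sigma_2$ consists of the points
\begin{align*}
Y(s,\zeta)=\Big(&g s^{2+i\omega}\big(\zeta+f(\ln s)\big),\\
&s+\tfrac i2\big(s^2+gs^5\|\zeta\|^2\big)\Big)
\end{align*}
with $0<s\le1$, $\zeta\in Q_{\ln s}E$ and $\|\zeta\|\le1$.
\end{itemize}
The set $K$ is bounded and has nonempty interior in $\mathcal H$. It contains $0=\lim_{s\to0}Y(s,0)$, so $m\le0$.

Write $P=(w,p)$ with $p=p_1+ip_2$, and let $y_w$ denote the first component of $y\in\mathcal H$. The least cost on $\Sigma_1$ is $-\epsilon(p_1+\|w\|)$. With $U_s=\re(s^{-3-i\omega}w)$, the cost on $\Sigma_2$ is
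\begin{align}
\ip{P}{Y(s,\zeta)}={}&p_1s+\tfrac12p_2s^2\notag\\
&+gs^5\big(\ip{U_s}{\zeta+f(\ln s)}+\tfrac12p_2\|\zeta\|^2\big).\label{eq:cost}
\end{align}

Fix a ball $\mathcal N$ centered at $\bar P$, of radius less than $1/2$, so small that the following hold for $P\in\mathcal N$:
\begin{itemize}
\item[(N1)] all costs on $\Sigma_0$ exceed a fixed positive constant;
\item[(N2)] $\ip{P}{Y(s,\zeta)}\ge p_1s+s^2/4$;
\item[(N3)] $\|Ay\|\le1/4$ for all $y\in\beta(P)$.
\end{itemize}
Property (N1) follows by continuity. Property (N2) holds because the term containing $U_s$ in \eqref{eq:cost} is $O(s^2\|w\|)$. By (N2) and $m\le0$, a $\delta$-minimizer $Y(s,\zeta)$ satisfies
\begin{equation}
s\le4|p_1|+2\sqrt\delta.\label{eq:rough}
\end{equation}
For small $\mathcal N$ and $\delta$, all $\delta$-minimizers therefore have norm at most $2\epsilon$, and (P4) gives (N3).

\subsection{The dynamics in the rotating frame}

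Let $\sat U=U/\max\{1,\|U\|\}$. This is the projection onto the unit ball of $E$, so it is monotone and $1$-Lipschitz. In the finite case, put $W_*=-g\alpha/(3+i\omega)$.

\begin{lem}\label{lem:frame}
There are $\theta_0\in(0,1)$ and $C>0$ with the following property. Let $0\le\theta_1<\theta_2\le\theta_0$, and let $P=(w,p)$ solve \eqref{eq:P} on $[\theta_1,\theta_2]$. Assume either that $\theta_1=0$ and $P(0)=\bar P$, or that we are in the finite case, $\theta_1>0$, and
\begin{equation}
P(\theta_1)=(\theta_1^{3+i\omega}W_*,\ i-\theta_1).\label{eq:start}
\end{equation}
Put $\tau=\ln\theta$ and $W(\tau)=U(\tau)+iZ(\tau)=\theta^{-3-i\omega}w(\theta)$. Then $W$ and $\dot W=dW/d\tau$ are bounded by $C$, and
\begin{equation}
\dot W=-(3+i\omega)W+g\alpha\big(f(\tau)-\sat U\big)+R\label{eq:W}
\end{equation}
with $\|R(\tau)\|\le Ce^\tau$ a.e. In the infinite case,
\begin{equation}
W_j(\tau)=0\quad\text{whenever }\tau\le-j-1.\label{eq:frozen}
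\end{equation}
\end{lem}

\begin{proof}
All constants depend only on the construction, and we decrease $\theta_0$ when necessary.

Since $K$ is bounded, $P(\theta)=\bar P+O(\theta)$, and so $P(\theta)\in\mathcal N$. By (N3), the derivative of $p_1+\|w\|$ is at most $-1/2$. Its initial value is at most $-\theta_1/2$. Hence every point of $\Sigma_1$ costs at least $\epsilon\theta/2$.

Take $\delta=\theta^7$. Every $\delta$-minimizer is then a point $Y(s,\zeta)$, and $s=O(\theta)$ by \eqref{eq:rough}. By (P4), $y=(O(\theta^2),O(\theta))$. Integrating \eqref{eq:P} gives
\[
w=O(\theta^3),\qquad p=i-\theta+O(\theta^2).
\]
Thus $W$ is bounded, and so is
\begin{equation}
\dot W=-(3+i\omega)W+\theta^{-2-i\omega}A_1y_w.\label{eq:Wexact}
\end{equation}

Next we locate $s$. Let $q=-p_1/p_2=\theta+O(\theta^2)$. For $s=O(\theta)$, the cost \eqref{eq:cost} equals
\[
\tfrac12p_2\big((s-q)^2-q^2\big)+O(\theta^5).
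\]
Comparison with $Y(q,0)$ shows that a $\delta$-minimizer has $(s-q)^2=O(\theta^5)$. Consequently, for a constant $C_1$,
\begin{equation}
|\ln s-\tau|\le C_1e^\tau<1.\label{eq:s}
\end{equation}
By (P4), $y_w$ lies in the range of $Q_{\tau+C_1e^\tau}$. These ranges increase with $\tau$ and are invariant under $A_1$, so $W(\tau)$ lies in the same range. This proves \eqref{eq:frozen}. It also gives $(A_1-\alpha)y_w=O(\theta^3)$.

In the infinite case, \eqref{eq:s} now shows that $W(\tau-2C_1e^\tau)$ lies in the range of $Q_{\ln s}$. Since $W$ is Lipschitz, $Q_{\ln s}U(\tau)=U(\tau)+O(\theta)$. In the finite case this is trivial. Also $U_s=U(\tau)+O(\theta)$ by \eqref{eq:s}.

For fixed $s$, the cost \eqref{eq:cost} is minimized at
\[
\zeta_s=-\sat(Q_{\ln s}U_s/p_2)=-\sat U(\tau)+O(\theta).
\]
At any admissible $\zeta$, it exceeds this minimum by at least $\frac12gs^5p_2\|\zeta-\zeta_s\|^2$. A $\delta$-minimizer therefore has $\zeta=\zeta_s+O(\theta)$. Using \eqref{eq:s}, the Lipschitz continuity of $f$, and (P4), we obtain
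\[
y_w=g\theta^{2+i\omega}\big(f(\tau)-\sat U(\tau)+O(\theta)\big).
\]
Substitution in \eqref{eq:Wexact} gives \eqref{eq:W}.
\end{proof}

Define
\begin{align*}
v&=-3U+\omega Z-g\sigma\sat U,\\
\Psi(U)&=\begin{cases}-\frac12\|U\|^2,&\|U\|\le1,\\ \frac12(\|U\|-2)^2-1,&\|U\|\ge1,\end{cases}\\
\mathcal E(W)&=\tfrac12\|v\|^2+\nu\Psi(U).
\end{align*}
Then $\nabla\Psi(U)=U-2\sat U$ and $\mathcal E(0)=0$. At $W_*$ we have $U=2$ and $v=0$, so $\mathcal E(W_*)=-\nu$. Put $h(\tau)=e^\tau+\|f(\tau)\|$. This function is integrable on $(-\infty,0]$ and tends to zero at $-\infty$.

\begin{lem}\label{lem:energy}
Under the assumptions of Lemma~\ref{lem:frame},
\begin{align}
\dot U&=v+O(h),\label{eq:U}\\
\dot Z&=-3Z-\omega U+g\kappa\sat U+O(h),\label{eq:Z}\\
\dot v&=-6v-\nu\nabla\Psi(U)-g\sigma\tfrac{d}{d\tau}\sat U+O(h),\label{eq:v}\\
\dot{\mathcal E}&\le-6\|v\|^2+Ch,\label{eq:E}
\end{align}
with constants depending only on the construction.
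\end{lem}

\begin{proof}
The real and imaginary parts of \eqref{eq:W} give \eqref{eq:U} and \eqref{eq:Z}. Substituting $\omega Z=v+3U+g\sigma\sat U$ and $g(\kappa\omega-3\sigma)=2\nu$, we find
\[
\omega\dot Z=-3v-\nu(U-2\sat U)+O(h).
\]
Differentiating $v$ now gives \eqref{eq:v}. Since $W$ and $\dot W$ are bounded,
\[
\dot{\mathcal E}=-6\|v\|^2-g\sigma\ip{\dot U}{\tfrac d{d\tau}\sat U}+O(h).
\]
The inner product is nonnegative because $\sat$ is monotone.
\end{proof}

The set $\Sigma_1$ serves to steer an open set of initial states to the ray through $\bar P$.

\begin{lem}\label{lem:funnel}
Suppose the model operator is strongly monotone. There is a nonempty open set $\mathcal O\subset K$ such that every solution of \eqref{eq:P} on $[0,\infty)$ with $P(0)\in F(\mathcal O)$ reaches a positive multiple of $\bar P$.
\end{lem}

\begin{proof}
Let $3r$ be the radius of $\mathcal N$. Let $\mathcal O$ consist of the interior points $x_0$ of $\Sigma_0$ for which $F(x_0)=(w,p)$ satisfies
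\[
\|F(x_0)-\bar P\|<r,\qquad\|w\|<\tfrac12c\epsilon p_1.
\]
This set is open and nonempty because $F$ is a homeomorphism of $\mathcal H$ and $F(\bar x)=\bar P$.

In $\mathcal N$, (N3) gives $\|P'\|\le5/4$ and $p_1'\in[-5/4,-3/4]$. Hence $p_1$ reaches zero before $P$ leaves $\mathcal N$, at a time $\theta_*\ge\frac45p_1(0)$. Before that time, all costs on $\Sigma_0\cup\Sigma_2$ are nonnegative, while the least cost on $\Sigma_1$ is negative. Thus $\beta(P)\subset\Sigma_1$. Whenever $w\ne0$, it follows that $y_w=-\epsilon w/\|w\|$ and $\|w\|'\le-c\epsilon$. Therefore $w(\theta_*)=0$ and $P(\theta_*)=p_2(\theta_*)\bar P$.
\end{proof}

\section{EXISTENCE ANALYSIS}\label{sec:exist}

In \cite{CKA}, existence comes from the theory of differential inclusions in $\R^n$. For affine operators, this is the only step in the proof of gap decay that does not carry over to Hilbert space.

\begin{thm}\label{thm:exist}
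Let $A$ be a bounded monotone linear operator on $H$.
\begin{itemize}
\item[(a)] Suppose $A-A^*$ is compact. For every closed bounded convex $K$, every $b$ and every $x_0\in K$, the dynamics \eqref{eq:brd} have a solution on $[0,\infty)$. Every solution satisfies $V(x(t))\le e^{-t}V(x_0)$.
\item[(b)] Suppose $A-A^*$ is not compact. There are a closed bounded convex $K$, a vector $b$ and a point $x_0\in K$ from which \eqref{eq:brd} has no solution on $[0,T]$ for any $T>0$. If $A$ is strongly monotone, $K$ also has a nonempty relatively open subset from which no solution is defined on all of $[0,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
Write $A=S+B$, with $S=S^*$ positive semidefinite and $B=-B^*$.

\emph{Part (a).} We solve \eqref{eq:P} from an arbitrary $P_0\in H$. For $k\ge1$, define $y_k$ successively on the intervals $[l/k,(l+1)/k)$ to be a constant in $\beta(P_k(l/k))$, where
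\[
P_k(\theta)=P_0+\theta b+A\xi_k(\theta),\qquad\xi_k(\theta)=\int_0^\theta y_k.
\]
Then $\ip{P_k}{y_k}\le m(P_k)+C/k$.

Along a subsequence, $y_k\to y$ weakly in $L^2(0,T;H)$ for every $T$, and $y\in K$ a.e. Define $\xi$ and $P$ from $y$ by the same formulas. For each $\theta$, we have $\xi_k(\theta)\to\xi(\theta)$ and $P_k(\theta)\to P(\theta)$ weakly. Since $B$ is compact, $B\xi_k\to B\xi$ strongly in $L^2(0,T;H)$. Now
\begin{align*}
\int_0^T\ip{P_k}{y_k}={}&\int_0^T\ip{P_0+\theta b+B\xi_k}{y_k}\\
&+\tfrac12\ip{S\xi_k(T)}{\xi_k(T)}.
\end{align*}
The integral on the right converges, and the last term is weakly lower semicontinuous. The function $m$ is weakly upper semicontinuous. Fatou's lemma therefore gives $\int_0^T\ip{P}{y}\le\int_0^Tm(P)$. Hence $y\in\beta(P)$ a.e., and (P2) yields a solution of \eqref{eq:brd}.

The decay estimate is the computation of \cite{CKA}. By (P1),
\[
\dot V=\ip{A\dot x}{x-y}+\ip{F(x)}{\dot x}=-\ip{A\dot x}{\dot x}-V\le-V.
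\]

\emph{Part (b), Step 1: reduction to a model operator.} Let $\delta>0$ be the distance from $B$ to the compact operators. If $\Pi$ is an orthogonal projection of finite corank, then $B-\Pi B\Pi$ has finite rank, so $\|\Pi B\Pi\|\ge\delta$. Choose a unit vector $e$ in the range of $\Pi$ with $k=\|\Pi Be\|\ge\delta/2$, and put $e'=-\Pi Be/k$. The pair $e,e'$ is orthonormal. When it is identified with $1,i$, the compression of $B$ to its span is multiplication by $-ik$.

Choose such planes $H_1,H_2,\dots$ inductively, with $H_j$ orthogonal to $H_l$, $AH_l$ and $A^*H_l$ for all $l<j$. The compression of $A$ to their closed span is block diagonal. Its blocks are $S_j-ik_j$, with $S_j$ symmetric positive semidefinite and $k_j\ge\delta/2$. After passing to a subsequence, they converge to $S_\infty-i\kappa$ with $\kappa>0$.

Replace each pair $H_{2j}\oplus H_{2j+1}$ by the plane parametrized isometrically by $z\mapsto(z,iz)/\sqrt2$. The average of $S_\infty$ and its conjugate by a quarter turn is $\sigma I$, where $\sigma=\frac12\operatorname{tr}S_\infty\ge0$. Thus the new blocks converge to $\alpha=\sigma-i\kappa$. Set one block aside as $A_0$, and choose a subsequence of the others with $\|\alpha_j-\alpha\|\le e^{-j}$.

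The $2\times2$ matrix $A_0$ is monotone with nonzero skew part, so it is invertible. We have
\[
\im A_0^{-1}(1+i)=\ip{A_0^{-1}1}{i}+\ip{A_0^{-1}i}{i}.
\]
The second term is nonnegative. The first is nonnegative after reversing the first basis vector if necessary. They cannot both vanish, since they form a row of $A_0^{-1}$. Hence \eqref{eq:clock} holds.

By (P3), it suffices to treat the infinite case of Section~\ref{sec:set}. We show that \eqref{eq:P} has no local solution from $\bar P$. This proves the first assertion with $x_0=\bar x$. The second then follows from Lemma~\ref{lem:funnel} and the invariances in (P2).

\emph{Step 2: two possible limits.} Suppose a local solution exists. Lemmas~\ref{lem:frame} and~\ref{lem:energy} apply on an interval $(-\infty,\tau_2]$. All limits in $\tau$ below are taken as $\tau\to-\infty$.

Since $\mathcal E$ is bounded and $h$ is integrable, \eqref{eq:E} shows that $\|v\|^2$ is integrable. As $v$ is Lipschitz, $v\to0$. By \eqref{eq:U}, the oscillation of $U$ on $[\tau-1,\tau]$ tends to zero. Integrating \eqref{eq:v} over this interval gives $\nabla\Psi(U(\tau))\to0$. Since
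\[
\|\nabla\Psi(U)\|=\min\big\{\|U\|,\ |\|U\|-2|\big\},
\]
continuity implies that either $\|U\|\to2$ or $U\to0$.

\emph{Step 3: excluding $\|U\|\to2$.} Write $\sat U=\lambda U$ with $\lambda(\tau)\in(0,1]$. Let $\Omega=U\otimes Z-Z\otimes U$, with the Hilbert--Schmidt norm. From \eqref{eq:U} and \eqref{eq:Z},
\[
\dot\Omega=-(6+g\sigma\lambda)\Omega+O(h).
\]
Since $\Omega$ is bounded,
\[
\|\Omega(\tau)\|\le C\int_{-\infty}^\tau e^{-6(\tau-r)}h(r)\,dr,
\]
so $\|\Omega\|$ is integrable.

Let $\perp$ denote the component orthogonal to $U$. Then $\|\Omega\|=\sqrt2\,\|U\|\|Z^\perp\|$ and $\dot U^\perp=\omega Z^\perp+O(h)$. The derivative of $U/\|U\|$ is $\dot U^\perp/\|U\|$, which is therefore integrable near $-\infty$. Thus $U/\|U\|$ converges in norm to a unit vector. By \eqref{eq:frozen}, every coordinate of that vector is zero, a contradiction.

\emph{Step 4: excluding $U\to0$.} In this case $\sat U=U$ on some interval $(-\infty,\tau_3]$. There, \eqref{eq:W} reads
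\begin{gather*}
\dot W_j=MW_j+g\alpha f_j+O(e^\tau),\\
M=\begin{bmatrix}-3-g\sigma&\omega\\ g\kappa-\omega&-3\end{bmatrix},
\end{gather*}
uniformly in $j$. Since $\det M=-\nu<0$, there are $\mu>0$ and a nonzero real-linear functional $\ell:\C\to\R$ with $\ell M=\mu\ell$.

We have $Mz=-(3+i\omega)z-g\alpha\re z$. If $\ell(\alpha)=0$, then $\ell$ would be a real left eigenvector of multiplication by $3+i\omega$, which has none. So we may normalize $g\ell(\alpha)=1$. The function $\chi_j=\ell(W_j)$ then satisfies
\[
\dot\chi_j=\mu\chi_j+f_j+O(e^\tau).
\]
For large $j$, \eqref{eq:frozen} gives $\chi_j(-j-1)=0$. By variation of constants,
\begin{align*}
e^{-\mu(\tau_3+j)}\chi_j(\tau_3)={}&j^{-4}\int_0^{\tau_3+j}re^{-\mu r}\,dr\\
&+O\big(je^{-\min\{1,\mu\}j}\big).
\end{align*}
The left side decays exponentially in $j$ because $W(\tau_3)\in E+iE$. The right side is asymptotic to $\mu^{-2}j^{-4}$. This contradiction completes the proof.
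\end{proof}

Part (b) applies, for instance, to $A(u,u')=(u+\kappa u',\,u'-\kappa u)$ on $\ell^2\times\ell^2$ for every $\kappa>0$. These operators come arbitrarily close to the identity.

\section{UNIQUENESS ANALYSIS}\label{sec:unique}

We first give the cases in which solutions are unique. The three-dimensional case rests on a lemma in the plane.

\begin{lem}\label{lem:plane}
Let $\varphi:\R^2\to\R$ be concave. Let $a:\R^2\to\R^2$ and $N:\R^2\to\R^{2\times2}$ be locally Lipschitz, with each $N(u)$ strongly monotone. Any two Lipschitz solutions of
\begin{equation}
z:=N(u)\dot u+a(u)\in\partial\varphi(u),\qquad u(0)=0,\label{eq:plane}
\end{equation}
coincide for small times $s\ge0$.
\end{lem}

\begin{proof}
Subtracting a linear function from $\varphi$, we may assume $a(0)=0$. If $0\in\partial\varphi(0)$, then (P1) gives, for some $c_1>0$ and small $s$,
\begin{align*}
0\ge\varphi(u(s))-\varphi(0)&=\int_0^s\ip{N(u)\dot u+a(u)}{\dot u}\\
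&\ge(c_1-Cs)\int_0^s\|\dot u\|^2.
\end{align*}
So every solution is zero for small $s$.

Suppose $0\notin\partial\varphi(0)$. By separation and upper semicontinuity, there is a vector $e$ such that
\begin{equation}
\ip{z-a(u')}{e}\ge1\label{eq:sep}
\end{equation}
for all $u,u'$ near $0$ and all $z\in\partial\varphi(u)$. Let $u_1,u_2$ be two solutions. By \eqref{eq:sep}, their speeds are bounded below. By (P1), the derivatives of $\varphi(u_1)$ and $\varphi(u_2)$ therefore lie between two positive constants for small times. Define
\begin{align*}
G(s,r)={}&\varphi(u_1(s))-\varphi(u_2(r))\\
&-\ip{a(u_1(s))}{u_1(s)-u_2(r)}.
\end{align*}
The last term has Lipschitz constant $O(\delta)$ on $[0,\delta]^2$. For small $\delta$, the function $G$ thus increases in $s$ and decreases in $r$, at rates bounded away from zero and infinity. The equation $G(s,r(s))=0$ defines an increasing bi-Lipschitz function $r$ for small $s$, with $r(0)=0$.

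Put $d(s)=u_1(s)-u_2(r(s))$. Let $z_1,z_2$ be any supergradients at $u_1(s)$ and $u_2(r(s))$, and put $\eta_l=z_l-a(u_1(s))$ for $l=1,2$. Concavity and $G=0$ give
\begin{equation}
\ip{\eta_1}{d}\le0\le\ip{\eta_2}{d}.\label{eq:signs}
\end{equation}
By \eqref{eq:sep}, $d$ is therefore never a nonzero multiple of $e$. In particular, $d$ cannot wind around the origin.

Now take $z_1,z_2$ from \eqref{eq:plane}, and write $N=N(u_1(s))$. For a.e. $s$,
\begin{equation}
N\dot d=\eta_1-\dot r\,\eta_2+O(\|d\|).\label{eq:d}
\end{equation}
Together with \eqref{eq:signs}, this gives $\ip{N\dot d}{d}\le C\|d\|^2$.

On a maximal interval where $d\ne0$, write $d=\|d\|n(\vartheta)$, where $n(\vartheta)=(\cos\vartheta,\sin\vartheta)$. The angle $\vartheta$ is locally Lipschitz and bounded. With $k(N,\vartheta)=\ip{Nn'}{n}/\ip{Nn}{n}$, the last inequality becomes
\[
\tfrac d{ds}\ln\|d\|+k(N,\vartheta)\dot\vartheta\le C.
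\]
Let $\Lambda=\int_0^\vartheta k(N,\vartheta')\,d\vartheta'$. Since $N$ is Lipschitz in $s$ and $\vartheta$ is bounded, $\Lambda$ is bounded and $\dot\Lambda=k\dot\vartheta+O(1)$. Hence $\ln\|d\|+\Lambda-C's$ is nonincreasing for some $C'$. This is impossible, because $d\to0$ at the left endpoint of the interval. Thus $d\equiv0$.

Finally, \eqref{eq:d} gives $\eta_1=\dot r\eta_2$. Both $z_1$ and $z_2$ are now supergradients at $u_1(s)$, so (P1) gives
\[
\ip{\eta_2}{\dot u_1}=\ip{\eta_1}{\dot u_1}=\ip{N\dot u_1}{\dot u_1}>0.
\]
Therefore $\dot r=1$ a.e., and $u_1=u_2$ for small times.
\end{proof}

\begin{thm}\label{thm:unique}
Let $F(x)=Ax+b$ with $A$ bounded and strongly monotone. Suppose that $A=A^*$, or that $K$ is a polytope, or that $\dim K\le3$. Then \eqref{eq:brd} has exactly one solution on $[0,\infty)$ from each $x_0\in K$.
\end{thm}

\begin{proof}
Existence follows from Theorem~\ref{thm:exist}(a) and (P3). For uniqueness, it suffices to show that two solutions from the same point agree for a short time.

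Suppose $A=A^*$, and let $d=x_1-x_2$ be the difference of two solutions. Optimality of $y_1$ and $y_2$ gives $\ip{Ad}{y_1-y_2}\le0$. Hence $\ip{Ad}{d}$ is nonincreasing, and $d=0$.

Suppose $K$ is a polytope. As in the construction of piecewise linear paths in \cite{Hof}, let $y^*$ solve the variational inequality on the face $K'=\beta(P(0))$. For small $\theta$, we have $\beta(P(\theta))\subset K'$. The function $D=\ip{P}{y^*}-m(P)$ is nonnegative and vanishes at $\theta=0$. By (P1),
\[
D'=\ip{F(y)}{y^*-y}\le-c\|y-y^*\|^2.
\]
So $y=y^*$ for a.e. small $\theta$. The same argument applies to any $K$ when $P(0)=0$, since then $K'=K$.

Suppose $\dim K\le3$. Using (P3), and adding coordinates on which $A$ is the identity, we may take $H=\R^3$. By the preceding paragraph, we may assume $P(0)\ne0$. After a rotation, write $P=\rho\,(u,1)$ with $\rho>0$, $u\in\R^2$ and $u(0)=0$. Put
\[
\varphi(u)=m((u,1)),\qquad L_uz=(z,-\ip{u}{z}).
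\]
Every $y\in\beta(P)$ has the form $y=L_uz+\varphi(u)e_3$ with $z\in\partial\varphi(u)$. Also $L_u^*P'=\rho u'$. In the time $s$ defined by $ds=d\theta/\rho$, we obtain
\[
\dot u=L_u^*AL_u\,z+L_u^*\big(\varphi(u)Ae_3+b\big).
\]
This has the form \eqref{eq:plane} with $N(u)=(L_u^*AL_u)^{-1}$. Lemma~\ref{lem:plane} determines $u$, and hence $z$ and $y$, for small $s$. The equations $\dot\rho=\rho\ip{F(y)}{e_3}$ and $\dot\theta=\rho$ then determine the original time parametrization.
\end{proof}

The next theorem shows that the dimension bound is sharp for every nonsymmetric strongly monotone operator.

\begin{thm}\label{thm:branch}
Let $\dim H\ge4$, and let $A$ be bounded and strongly monotone with $A\ne A^*$. There are a four-dimensional compact convex set $K$, a vector $b$ and a nonempty relatively open set $\mathcal O\subset K$ such that \eqref{eq:brd} has at least two solutions on $[0,\infty)$ from every $x_0\in\mathcal O$.
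\end{thm}

\begin{proof}
Choose a four-dimensional subspace on which the form $\ip{A\,\cdot}{\cdot}$ is not symmetric. Its symmetric part is an inner product there. The normal form of a skew matrix in this inner product gives an injective real-linear map $L:\C^2\to H$ with
\[
L^*AL=(1-i\kappa)\oplus(1-i\kappa_0),\qquad\kappa>0,\quad\kappa_0\ge0.
\]
This is a model operator, because $\im\frac{1+i}{1-i\kappa_0}=\frac{1+\kappa_0}{1+\kappa_0^2}>0$. By (P3), it suffices to treat the finite case of Section~\ref{sec:set}.

Fix $\theta_2\in(0,\theta_0]$ with $C\theta_2\le\nu/2$, where $C$ is the constant in \eqref{eq:E}. For large $k$, let $(P^k,y^k)$ solve \eqref{eq:P} on $[1/k,\theta_2]$ from the initial value \eqref{eq:start} with $\theta_1=1/k$. Such a solution exists by the proof of Theorem~\ref{thm:exist}(a). Its initial energy is $\mathcal E(W_*)=-\nu$. Since $h=e^\tau$, \eqref{eq:E} gives $\mathcal E(W^k)\le-\nu/2$ throughout.

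Extend $P^k$ and $y^k$ to $[0,1/k)$ by the constants $P^k(1/k)$ and $0$. Along a subsequence, $P^k\to P$ uniformly and $y^k\to y$ weakly in $L^2$. Then $P(0)=\bar P$, $P'=F(y)$, $y\in K$ a.e., and $\int_0^{\theta_2}\big(\ip{P}{y}-m(P)\big)=0$. So $P=(w,p)$ solves \eqref{eq:P}. It satisfies $\mathcal E(W)\le-\nu/2$, and therefore $w(\theta)\ne0$ for $0<\theta\le\theta_2$.

The reflection $(w,p)\mapsto(-w,p)$ preserves $K$ and commutes with $F$. Hence $(-w,p)$ is a second solution from $\bar P$. Both extend to $[0,\infty)$.

Finally, take $\mathcal O$ from Lemma~\ref{lem:funnel}. A solution from $x_0\in\mathcal O$ reaches a positive multiple of $\bar P$. By (P2), it can be continued from there by a rescaled copy of either branch.
\end{proof}

\begin{rem}
The branching from $\bar x$ does not require ties. Along a solution from $\bar P$, the Hessian of \eqref{eq:cost} on $[\theta/2,2\theta]\times[-1,1]$ has diagonal entries $p_2+O(\theta^3)$ and $p_2gs^5$, and off-diagonal entries $O(\theta^4)$. It is positive definite for small $\theta>0$, so the best response is a single point. The set $\Sigma_1$ is needed only for Lemma~\ref{lem:funnel}. If it is deleted, the best response is also unique at $\theta=0$.
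\end{rem}

\section{APPLICATIONS}\label{sec:app}

\subsection{Population games with convex constraints}

Consider a population game with $n$ strategies and cost $F(x)=Ax+b$, where $A$ is strongly monotone on the tangent space of the simplex. As in \cite{CKA}, restrict the state to a closed convex subset $K$ of the simplex. By (P3) and Theorem~\ref{thm:unique}, the trajectory is unique if $n\le4$, if the constraints are finitely many linear inequalities, or if $A$ is symmetric on the tangent space.

Now let $n\ge5$, and suppose $A$ is not symmetric on the tangent space. Theorem~\ref{thm:branch} gives a branching example in that space. Let $x_c$ be the barycenter of the simplex. Replacing $K$ by $x_c+\lambda K$ and $b$ by $\lambda b-Ax_c$ preserves the dynamics, and it places the set inside the simplex for small $\lambda>0$. Thus convex constraints can destroy uniqueness in a game whose unconstrained trajectories are all unique.

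The stability theorems of \cite{CKA} still apply, since they bound the distance from each trajectory to the equilibrium. They cannot be strengthened to bound the distance between two trajectories by a quantity that vanishes with the initial distance and the disturbances. Our two branches have the same initial state and no disturbance.

\subsection{Problems on function spaces}

On $L^2(0,1)$, let $A$ be the sum of multiplication by a bounded function and an integral operator with a square-integrable kernel. The two terms can model local congestion and interaction between types. The skew part of $A$ is compact. If $A$ is monotone, Theorem~\ref{thm:exist}(a) gives existence and exponential decay of the gap on every closed bounded convex set.

For the data of Theorem~\ref{thm:exist}(b), the Frank--Wolfe iteration
\[
x_{k+1}=x_k+\gamma(y_k-x_k),\qquad y_k\in\beta(F(x_k)),
\]
remains well defined for $0<\gamma\le1$. Place $x_k$ at time $k\gamma$ and interpolate linearly. No sequence of these curves with $\gamma\to0$ converges uniformly in norm on any interval $[0,T]$. Otherwise, the limit argument in the proof of Theorem~\ref{thm:branch} would produce a solution of \eqref{eq:brd} from $x_0$.

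\section{CONCLUSIONS AND FUTURE WORK}\label{sec:end}

For affine monotone operators, best response trajectories exist for all constraint sets, constant terms and initial states exactly when the skew part is compact. For affine strongly monotone operators, they are always unique exactly when the skew part vanishes or the dimension is at most three. Projected dynamics need neither restriction.

Our positive results concern affine operators only, and our counterexamples use specially constructed sets. We leave open which nonlinear operators guarantee existence in Hilbert space, and whether existence can fail on the product of two strategy sets in a bilinear zero-sum game.

\end{document}
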